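# Exactly When Partial-Label Learning by RC and CC Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), each training instance comes with a set of candidate labels that contains the true one. The RC and CC methods of Feng et al. were derived for uniformly generated candidate sets, but they are run on data of every kind. Under another generation process they may misestimate the class posterior, which is harmless as long as the most probable label is unchanged. We determine all processes under which this is guaranteed. Subject to a rank condition, the two methods recover the Bayes classifier for every posterior *if and only if* the process is proper, that is, coarsened at random. It follows that no algorithm consistent under all proper processes of full rank can handle even one further process satisfying the rank condition. We then quantify departures from the uniform model with $k$ classes. Matching its entropy exactly still allows excess risk $(k-4)/(3k-4)$. Matching its $r$-wise statistics gives worst-case excess risk $2^{-r}$, up to a factor $O(r)$ that does not depend on $k$. A total variation error $\eta$ gives worst-case excess risk $\Theta(\min\{k\eta,\sqrt\eta\})$.

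## 1 Introduction

PLL is a form of weakly supervised learning in which the true label is hidden in a candidate set [4, 11, 12]. Feng et al. [6] proposed a uniform generation model for these sets and derived from it a *risk-consistent* (RC) method and a *classifier-consistent* (CC) method. The RC algorithm coincides with PRODEN [14], and both methods have become standard baselines.

Neither algorithm takes the generation model as an input, so both can be run when the model is wrong. Feng et al. found that they often remain accurate, and suggested the entropy of a class transition matrix as an indicator of success. Wu et al. [16] later extended the theory to all *proper* processes. These are sufficient conditions, and they ensure recovery of the entire posterior.

A classifier needs much less than the posterior. Under moderate symmetric label noise, for example, uncorrected cross entropy estimates the wrong probabilities but predicts the right label. We therefore ask: *under exactly which generation processes do RC and CC predict the right label?* Our contributions are as follows.

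- We give a necessary and sufficient condition, for every number of classes. Partial labels have no analogue of symmetric noise: a process that biases the estimate at some posterior also causes a wrong decision at some posterior.
- We deduce that the proper processes form a *maximal* learnable family, among processes satisfying a rank condition.
- We determine how closely a process must match the uniform model. Entropy is insufficient, each further order of matched statistics essentially halves the worst-case excess risk, and small contaminations are amplified to their square root.

## 2 Formulations

This section fixes notation, describes the two methods with unlimited data, and reviews what is known about their consistency.

**Generation Processes.** Let $[k]=\{1,\dots,k\}$ with $k\ge2$. Let $\Delta_k$ be the probability simplex and $u$ its center. We write $\mathbf 1_Y$ for the indicator vector of $Y\subseteq[k]$, $\mathbf 1=\mathbf 1_{[k]}$, $e_a=\mathbf 1_{\{a\}}$, and $v(Y)=\sum_{l\in Y}v_l$. A *top label* of a vector is an index of a largest coordinate.

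A *generation process* is a family of distributions $Q(\cdot\mid y)$ on subsets of $[k]$, with $Q(Y\mid y)=0$ unless $y\in Y$. We allow $Y=[k]$, although our lower-bound examples never use it. The uniform model of [6] is
$$U(Y\mid y)=\frac1{2^{k-1}-1}\qquad\text{for } y\in Y\ne[k].$$
A process is *proper* if there are numbers $c_Y$ with $Q(Y\mid y)=c_Y$ for all $y\in Y$.

A family of sets is *spanning* if its indicator vectors, together with $\mathbf 1$, span $\mathbb R^k$. We call $Q$ spanning if the family $\mathcal S$ of sets it can generate is spanning. This holds, for instance, when every singleton can occur. For a proper process it is equivalent to the full-rank condition on the transition matrix in [6].

**The CC and RC Methods.** We consider unlimited data and an unrestricted model, so each instance $\boldsymbol x$ can be treated separately. Let $p\in\Delta_k$ be the posterior at $\boldsymbol x$. The candidate set then has distribution $P_p(Y)=\sum_yp_yQ(Y\mid y)$. CC chooses its output $g\in\Delta_k$ to maximize
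$$L_p(g)=\sum_YP_p(Y)\log g(Y),\qquad\text{with gradient}\qquad D_l(g)=\sum_{Y\ni l}\frac{P_p(Y)}{g(Y)}. \tag{1}$$
Terms with $P_p(Y)=0$ are omitted. Let $\mathcal G(p)$ be the set of maximizers, and write $G(p)$ for the maximizer when it is unique.

RC gives each $l\in Y$ the weight $g_l/g(Y)$ and minimizes the weighted cross entropy, starting from equal weights. With exact minimization in each round, this is the EM iteration
$$g^0=u,\qquad g^{t+1}_l=g^t_l\,D_l(g^t). \tag{2}$$
Cover [5] proved that, from any positive starting point, this iteration satisfies $L_p(g^t)\to\max L_p$. Thus every limit point of RC belongs to $\mathcal G(p)$.

Both methods predict a top label of $g$. The worst-case excess 0–1 risk of CC over all data distributions is therefore
$$\operatorname{Reg}(Q)=\sup\Big\{\max_ip_i-p_j:\ p\in\Delta_k,\ g\in\mathcal G(p),\ j\text{ a top label of }g\Big\}.$$
CC is *Bayes-consistent under $Q$* if $\operatorname{Reg}(Q)=0$. For RC we use the same definition, with $g$ ranging over the limit points of (2). This requirement is weaker than recovering the posterior, so proving that a condition is necessary for it is a stronger statement.

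**Known Consistency Results.** Properness is the *coarsening at random* condition of Heitjan and Rubin [8], and was used in PLL by Liu and Dietterich [12]. Wu et al. [16] showed that it holds exactly when the RC weights, evaluated at the true posterior, are the true conditional label probabilities. Lu and Copas [13] proved that it is necessary for valid likelihood inference that ignores the mechanism in complete families; see also Jaeger [10]. These are the closest results to ours. They concern the correctness of probabilities, and leave open whether the predicted label can be correct without properness.

Cid-Sueiro and coauthors [2, 3] studied proper and calibrated losses for weak labels, and the sets of mixing matrices for which a given loss works. Cour et al. [4] proved consistency of an averaging loss under dominance conditions. We also use the observation of Gill et al. [7] that every distribution of subsets of a finite set can be explained by some proper process.

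## 3 Generation Processes That Admit Consistency

### 3.1 Characterization

**Theorem 1.** *Let $Q$ be any generation process.*

*(a) CC is Bayes-consistent under $Q$ if and only if $Q$ is proper and spanning.*

*(b) If $Q$ is spanning, RC is Bayes-consistent under $Q$ if and only if $Q$ is proper.*

Appendix A.3 contains the proof. Sufficiency is the standard likelihood argument. Necessity rests on the following rigidity lemma.

**Lemma 1.** *Let $Q$ be spanning. Then $Q$ is proper if either of the following holds for all $p$ in a neighborhood of $u$:*

*(i) for all $i,j$, the equality $p_i=p_j$ implies $G_i(p)=G_j(p)$;*

*(ii) whenever $p$ has a unique top label, that label is a top label of $G(p)$.*

The proof, in Appendix A.2, expands the bias $G(p)-p$ around $u$. Preserving ties restricts the first nonzero term of the expansion. A trace identity, which comes from the assumption $y\in Y$, shows that this term vanishes on the coordinate axes. Positive definiteness of the Hessian then propagates the vanishing to larger and larger coordinate subspaces.

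Lemma 1 locates a failure near the uniform posterior, which is an extreme form of label uncertainty. Failures also occur at ordinary boundaries between two classes.

**Theorem 2.** *Suppose that $Q$ is not proper and $Q(\{y\}\mid y)>0$ for all $y$. Then there are labels $i\ne j$ with the following property. For every $\epsilon>0$, both methods miss the Bayes label on a nonempty open set of posteriors satisfying $p_i+p_j>1-\epsilon$.*

See Appendix A.4. Some uncertainty is needed for failure. If $p=e_y$ and no false label always accompanies $y$, then $\mathcal G(p)=\{e_y\}$. This agrees with the good performance under mismatch that [6] observed on nearly deterministic image benchmarks.

Theorem 1 also settles the label-specific flipping model [15].

**Corollary 1.** *Let $k\ge3$. Suppose that, given $y$, each label $l\ne y$ enters $Y$ independently with probability $T_{yl}\in(0,1)$. Then RC and CC are Bayes-consistent if and only if all these probabilities are equal.*

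The calculation is in Appendix A.4.

### 3.2 Maximality

One might hope to modify the methods so that they keep their guarantee for proper processes and gain it for some others. This is impossible.

Fix a finite instance space; a single point suffices. Call a possibly randomized learning algorithm *consistent under $Q$* if, for every data distribution, its 0–1 risk converges in probability to the Bayes risk when the candidate sets are generated by $Q$. The algorithm receives only the partially labeled sample.

**Theorem 3.** *An algorithm that is consistent under every proper spanning process is inconsistent under every other spanning process.*

The proof, in Appendix A.5, shows that such an algorithm must asymptotically predict a top label of $G(p)$.

## 4 Mismatched Generation Models

Exact consistency is rigid, so we next ask how much is lost when $Q$ only approximates $U$. The upper bounds in this section apply to both RC and CC. The lower bounds apply to both methods and to every algorithm covered by Theorem 3, regardless of how ties are broken.

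### 4.1 Matching Entropy

The class transition matrix of $Q$ is $T_{yl}=Q(l\in Y\mid y)$. For $U$, every off-diagonal entry equals
$$\tau=\frac{2^{k-2}-1}{2^{k-1}-1}<\frac12 .$$
The entropy measure of [6] is a function of $T$. By Corollary 1, $T$ decides consistency for independent flipping. In general it does not.

**Theorem 4.** *For every $k\ge5$, there is a process $Q$ with the same class transition matrix as $U$ and*
$$\operatorname{Reg}(Q)\ge\frac{k-4}{3k-4}.$$

This process, constructed in Appendix B.1, has the same entropy and the same average candidate-set size as $U$. For $k=10$, the Bayes accuracy in the example is $4/13$. Both methods rank the Bayes label last and have accuracy $1/13$, which is below random guessing.

### 4.2 Matching Higher-Order Statistics

Say that $Q$ *matches $U$ to order $r$* if
$$Q(B\subseteq Y\mid y)=U(B\subseteq Y\mid y)\qquad\text{for all } y \text{ and all } B\subseteq[k]\setminus\{y\}\text{ with }|B|\le r.$$
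Order one means that the class transition matrices agree.

**Theorem 5.** *Let $r\ge1$. Every process that matches $U$ to order $r$ satisfies $\operatorname{Reg}(Q)\le32\cdot2^{-r}$. For every $k\ge r+3$, some such process satisfies $\operatorname{Reg}(Q)\ge 2^{-r}/(2r+6)$.*

See Appendices B.2 and B.3. For many classes, the order needed to guarantee excess risk $\epsilon$ is thus $(1+o(1))\log_2(1/\epsilon)$ as $\epsilon\to0$. It does not grow with $k$.

### 4.3 Matching in Total Variation

Let $d(Q,U)=\max_y\|Q(\cdot\mid y)-U(\cdot\mid y)\|_{\rm TV}$.

**Theorem 6.** *For all $k\ge3$ and $0<\eta\le1$,*
$$\tfrac15\min\{k\eta,\sqrt\eta\}\ \le\ \sup_{d(Q,U)\le\eta}\operatorname{Reg}(Q)\ \le\ 4\min\{k\eta,\sqrt\eta\}.$$

These bounds are also proved in Appendices B.2 and B.3.

**Comparison with Counting.** Consider the rule that predicts the label appearing most often in the candidate set, which is the idea behind averaging losses [4]. Whenever $T$ agrees with that of $U$, we have $\Pr(l\in Y)=\tau+(1-\tau)p_l$. This rule therefore has no excess risk in the settings of Theorems 4 and 5. In the setting of Theorem 6, its excess risk is at most $2\eta/(1-\tau)\le4\eta$. Hence the Bayes label can be recovered more accurately in these examples, and the larger errors above are the price of being consistent under all proper spanning processes.

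## 5 Conclusion

Subject to the rank condition, properness is necessary for RC and CC to be consistent even in the weak sense of predicting the Bayes label. No other method can enlarge this family of spanning processes. Near the uniform model, we determined the worst-case excess risk up to constants for total variation, and its exact exponential rate for $r$-wise matching. A factor $O(r)$ remains between the two bounds of Theorem 5. Our analysis concerns unrestricted models and exact optimization, and does not cover the effects of a restricted architecture or early stopping.

## Broader Impact

This work is theoretical. It shows that systematic annotation habits can make RC and CC disfavor a class even when every false label appears equally often. Audits of partially labeled data should therefore examine how false labels occur together.

## A Proofs of the Characterization

### A.1 Properties of the Maximizer

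For positive vectors $p$ outside the simplex, we extend $P_p$ linearly and set $G(tp)=tG(p)$ for $t>0$. Then $G$ preserves the sum of the coordinates.

**Lemma 2.**

*(a) A point $g\in\Delta_k$ with $L_p(g)>-\infty$ lies in $\mathcal G(p)$ if and only if $D_l(g)\le1$ for all $l$. In that case $D_l(g)=1$ whenever $g_l>0$.*

*(b) All $g\in\mathcal G(p)$ share the same values $g(Y)$ on the support of $P_p$. The maximizer is unique if this support is spanning. For $p>0$, the shared values depend continuously on $p$.*

*(c) If $Q$ is spanning, $p>0$ and $G(p)>0$, then $G$ is real analytic near $p$. In that neighborhood, $g=G(p)$ satisfies*
$$\sum_{Y\in\mathcal S}\frac{P_p(Y)}{g(Y)}\,\mathbf 1_Y=\mathbf 1. \tag{3}$$

*Proof.* (a) We have $\sum_lg_lD_l(g)=1$. The derivative of the concave function $L_p$ in the direction $e_l-g$ is therefore $D_l(g)-1$. Both assertions follow.

(b) The objective is strictly concave in the values $g(Y)$, which gives the first two assertions. For $p>0$ the support of $P_p$ is $\mathcal S$, and $L_p(g)\in[-\infty,0]$ is jointly continuous in $(p,g)$. Limits of maximizers are thus maximizers, and compactness gives continuity.

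(c) By continuity, $G$ is positive near $p$. Part (a) and scale invariance give (3). This equation places $\mathbf 1$ in the span of the vectors $\mathbf 1_Y$, so these vectors span $\mathbb R^k$. The Jacobian of (3) in $g$ is $-\sum_YP_p(Y)\mathbf 1_Y\mathbf 1_Y^\top/g(Y)^2$, which is therefore invertible. The analytic implicit function theorem applies. ∎

### A.2 Proof of Lemma 1

**Condition (ii) implies condition (i).** By continuity, every top label of $p$ is a top label of $G(p)$ near $u$. In particular $G(u)=u$, so $G$ is analytic on a ball around $u$. Intersect this ball with the hyperplane $p_i=p_j$. The function $G_i-G_j$ vanishes on the nonempty relatively open part where $p_i=p_j$ exceeds all other coordinates. By analyticity, it vanishes on the whole intersection.

**Expansion of the bias.** Assume (i). Then $G(\mathbf 1)=\mathbf 1$, and for small $v\in\mathbb R^k$ we can write
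$$G(\mathbf 1+v)=\mathbf 1+v+h(v),\qquad h=\sum_{r\ge1}h_r,$$
where $h_r$ is a homogeneous polynomial map of degree $r$. The coordinates of each $h_r(v)$ sum to zero. By (i), $v_i=v_j$ implies $h_r(v)_i=h_r(v)_j$.

For $Y\in\mathcal S$, define
$$c_Y=\frac1{|Y|}\sum_{y\in Y}Q(Y\mid y)>0,\qquad d_Y=\big(Q(Y\mid y)\big)_{y\in[k]}-c_Y\mathbf 1_Y .$$
The vector $d_Y$ is supported on $Y$, and its coordinates $d_{Y,a}$ sum to zero. We must show that every $d_Y$ is zero.

At $v=0$, equation (3) reads $\sum_Yc_Y\mathbf 1_Y=\mathbf 1$. In general $P_{\mathbf 1+v}(Y)=c_Y(|Y|+v(Y))+d_Y^\top v$. Subtracting the equation at $v=0$ from (3) gives
$$\sum_Y\mathbf 1_Y\,\frac{d_Y^\top v-c_Y\mathbf 1_Y^\top h(v)}{|Y|+v(Y)+\mathbf 1_Y^\top h(v)}=0. \tag{4}$$
Set
$$H=\sum_Y\frac{c_Y}{|Y|}\mathbf 1_Y\mathbf 1_Y^\top,\qquad K=H-\frac1k\mathbf 1\mathbf 1^\top,\qquad F_r(v)=\sum_Y\mathbf 1_Y\frac{(d_Y^\top v)\,v(Y)^{r-1}}{|Y|^r}.$$
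For $z\in\mathbb R^k$, let $\bar z$ be the mean of its coordinates. Since $H\mathbf 1=\mathbf 1$,
$$Kz=H(z-\bar z\mathbf 1),\qquad z^\top Kz=(z-\bar z\mathbf 1)^\top H(z-\bar z\mathbf 1).$$
Because $Q$ is spanning, $K$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

We prove by induction on $r$ that $h_r=0$. Suppose that $h_1,\dots,h_{r-1}$ vanish. The terms of degree $r$ in (4) give
$$Hh_r(v)=(-1)^{r-1}F_r(v). \tag{5}$$
If $v$ is supported on $B\subsetneq[k]$, then $h_r(v)$ is constant outside $B$ and has sum zero. It is therefore of the form $z-\bar z\mathbf 1$ with $z$ supported on $B$. By (5),
$$v\text{ is supported on }B\subsetneq[k]\quad\Longrightarrow\quad F_r(v)=Kz\text{ for some }z\text{ supported on }B. \tag{6}$$

For $a\in C\subseteq[k]$, put $N_r(C,a)=\sum_{Y\supseteq C}|Y|^{-r}d_{Y,a}$. Expanding the definition of $F_r$ gives
$$F_r(v)_i=\sum_{a,j_1,\dots,j_{r-1}}N_r(\{i,a,j_1,\dots,j_{r-1}\},a)\,v_av_{j_1}\cdots v_{j_{r-1}}. \tag{7}$$
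We claim that
$$N_r(C,a)=0\qquad\text{whenever } a\in C \text{ and } |C|\le r+1. \tag{8}$$

**Sets of size at most two.** Let $W$ be the matrix whose $a$-th column is $F_r(e_a)$. By (6), there is a vector $\rho$ such that
$$W=\sum_Y|Y|^{-r}\mathbf 1_Yd_Y^\top=K\operatorname{diag}(\rho).$$
Since $d_Y^\top\mathbf 1=0$, we have $K\rho=W\mathbf 1=0$. Thus $\rho$ is constant, and $W$ is a multiple of $K$. Since $d_Y^\top\mathbf 1_Y=0$, we also have $\operatorname{tr}W=0$, whereas $\operatorname{tr}K>0$. Hence $W=0$. Its entries are $W_{ia}=N_r(\{i,a\},a)$, so (8) holds for $|C|\le2$.

**Larger sets.** Suppose that (8) holds for sets of size at most $b$, where $2\le b\le\min\{r,k-1\}$. Let $v$ be supported on a set $B$ of size $b$. By (7), $F_r(v)_i=0$ for $i\in B$. Write $F_r(v)=Kz$ as in (6). Then $z^\top Kz=z^\top F_r(v)=0$, so $Kz=0$. Thus *all* coordinates of $F_r(v)$ vanish.

Now let $|C|=b+1$. Take a vector $n$ of nonnegative integers indexed by $C$, with sum $r$ and exactly one zero entry, say $n_i$. Such vectors exist because $b\le r$. The polynomial $F_r(v)_i$ vanishes on vectors supported on $C\setminus\{i\}$. Its coefficient of $\prod_av_a^{n_a}$ is therefore zero, and (7) gives
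$$\frac{(r-1)!}{\prod_an_a!}\sum_{a\in C}n_aN_r(C,a)=0 .$$
The same identity holds after exchanging the entries $n_i$ and $n_a$. Subtracting the two identities shows that $N_r(C,a)=N_r(C,i)$ for every $a\in C$. The identity then forces this common value to be zero. This proves (8).

**Completion of the proof.** By (7) and (8), $F_r=0$. Since $h_r(v)$ has sum zero, (5) gives $Kh_r(v)=0$, and so $h_r=0$. The induction on $r$ is complete, and (8) holds for all $r$.

Finally, suppose that some $d_Y$ is nonzero, and choose such a $Y$ that is maximal under inclusion. For $a\in Y$, equation (8) with $r=k$ gives $0=N_k(Y,a)=|Y|^{-k}d_{Y,a}$. This is a contradiction. ∎

### A.3 Proof of Theorem 1

Let $Q$ be proper and spanning. Then $P_g(Y)=c_Yg(Y)$ for every $g\in\Delta_k$, and so
$$L_p(p)-L_p(g)=\mathrm{KL}(P_p\,\|\,P_g).$$
Every maximizer thus has $g(Y)=p(Y)$ on $\mathcal S$, which implies $g=p$. Both methods are Bayes-consistent.

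Conversely, let $Q$ be spanning. Both methods return $G(p)$ for $p>0$. If either is Bayes-consistent, Lemma 1(ii) shows that $Q$ is proper.

It remains to show that Bayes-consistency of CC forces $Q$ to be spanning. Let $\Phi g=(g(Y))_{Y\in\mathcal S}$. For $p>0$, Lemma 2(b) gives
$$\mathcal G(p)=\{g\in\Delta_k:\Phi g=z(p)\}$$
with $z$ continuous. Hoffman's bound [9] states that the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the constraint violation. Hence each $g\in\mathcal G(u)$ lies within distance $O(\|z(p)-z(u)\|)$ of $\mathcal G(p)$.

Let $p\to u$ through posteriors with unique top label $i$. Every point of $\mathcal G(p)$ has top label $i$, so $i$ is also a top label of $g$. Since $i$ is arbitrary, $\mathcal G(u)=\{u\}$. If $Q$ were not spanning, there would be $v\ne0$ with $\Phi v=0$ and $\mathbf 1^\top v=0$. Then $u+\epsilon v\in\mathcal G(u)$ for small $\epsilon$, a contradiction. ∎

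### A.4 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Since every singleton can occur, $Q$ is spanning and $G(p)>0$ for all $p>0$. Thus $G$ is analytic throughout the open simplex. By Lemma 1(i), there are $i\ne j$ such that $G_i-G_j$ does not vanish identically on the convex set $\{p>0:p_i=p_j\}$. By analyticity, it is nonzero at some point of this set with
$$p_i=p_j>\max\{1/3,\ (1-\epsilon)/2\}.$$
Say that $G_i<G_j$ there. At all nearby posteriors with $p_i>p_j$, the label $i$ is the unique Bayes label and is not a top label of $G(p)$. ∎

**Corollary 1.** The process is spanning, so it suffices to decide when it is proper. For distinct $a,b,l$,
$$\frac{Q(\{a,b,l\}\mid a)}{Q(\{a,b\}\mid a)}=\frac{T_{al}}{1-T_{al}}.$$
Properness therefore implies $T_{al}=T_{bl}$. Call this common value $t_l$. Then, for $y\in Y$,
$$Q(Y\mid y)=t_y^{-1}\prod_{l\in Y}t_l\prod_{l\notin Y}(1-t_l),$$
which is proper exactly when all the $t_y$ are equal. ∎

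### A.5 Proof of Theorem 3

Consider data concentrated on a single instance with posterior $p$. Suppose that the support of $P_p$ is spanning, and let $g=G(p)$. Following Gill et al. [7], we explain $P_p$ by a proper process with posterior $g$.

Set $c_Y=P_p(Y)/g(Y)$ on the support of $P_p$, and $c_Y=0$ elsewhere. Then add $1-D_l(g)$ to $c_{\{l\}}$ for each $l$. By Lemma 2(a), the added amount is nonnegative, and it is zero unless $g_l=0$. The resulting numbers satisfy
$$\sum_{Y\ni l}c_Y=1\quad\text{for all }l,\qquad c_Yg(Y)=P_p(Y)\quad\text{for all }Y.$$
They define a proper spanning process under which the posterior $g$ produces exactly the same data distribution. An algorithm consistent under that process must therefore predict a top label of $G(p)$ with probability tending to one.

Suppose that the algorithm is also consistent under a spanning process $Q$. For each $p>0$ with a unique top label, it predicts that label with probability tending to one. That label is thus a top label of $G(p)$. By Lemma 1(ii), $Q$ is proper. ∎

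## B Proofs of the Excess Risk Bounds

Write $\xi_l=\mathbb I[l\in Y]$. In every lower bound below, the support of $P_p$ is spanning and every top label of $G(p)$ incurs the stated loss, up to an arbitrarily small error. The bounds therefore hold for RC and, by Appendix A.5, for all the algorithms of Theorem 3.

### B.1 Proof of Theorem 4

Let $Q(\cdot\mid1)=U(\cdot\mid1)$. For $y\ne1$, draw $l$ uniformly from $[k]\setminus\{1,y\}$ and output
$$Y=\begin{cases}[k]\setminus\{l\}&\text{with probability }\tau,\\ \{y,l\}&\text{with probability }\tau,\\ \{y\}&\text{with probability }1-2\tau.\end{cases}$$
Every false label appears with probability $\tau$, as it does under $U$. Take
$$p_1=\frac{k-2}{3k-4},\qquad p_2=\dots=p_k=\frac2{3k-4}.$$
The sets $\{1\}$ and $\{1,l\}$ all occur, so the support is spanning and the maximizer is unique. By symmetry, it lies on the line through $u$ and $e_1$.

Since $\sum_{1\in Y\ne[k]}1/|Y|=(2^k-2)/k$, we have
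$$D_1(u)=2p_1+(1-p_1)\frac{\tau k}{k-1}<\frac{2(k-2)+k}{3k-4}=1.$$
Thus $L_p$ decreases at $u$ in the direction $e_1-u$. By concavity, $G_1(p)<1/k<G_l(p)$ for all $l\ne1$. The excess risk is $p_1-p_2=(k-4)/(3k-4)$. ∎

### B.2 Upper Bounds in Theorems 5 and 6

Fix $p$, a maximizer $g\in\mathcal G(p)$, a top label $j$ of $g$, and a label $i$ with $\delta=p_i-p_j>0$. We must bound $\delta$. Let $J=[k]\setminus\{i,j\}$, and for $B\subseteq J$ define
$$\phi(B)=\frac{g_j}{g_j+g(B)}\in[g_j,1].$$
By Lemma 2(a),
$$0\ge D_i(g)-D_j(g)=\sum_{B\subseteq J}\left(\frac{P_p(B\cup\{i\})}{g_i+g(B)}-\frac{P_p(B\cup\{j\})}{g_j+g(B)}\right).$$
Replacing $g_i$ by $g_j\ge g_i$ can only decrease the right side. Therefore
$$\mathbb E_Q\big[(\xi_i-\xi_j)\,\phi(Y\cap J)\big]\le0. \tag{9}$$

**Theorem 5.** The bound is trivial for $r\le5$, so let $r\ge6$ and $t=\lfloor r/2\rfloor\ge3$.

Modify $Q$ by outputting $[k]$ with probability $2^{1-k}$ and following $Q$ otherwise. This preserves (9), because $\xi_i=\xi_j$ on the full set. The same modification of $U$ makes the false labels independent fair bits. Under the modified $Q$, the bits $(\xi_l)_{l\ne y}$ are thus fair and $r$-wise independent given $y$.

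We use the standard exponential-clock representation of Luce's choice rule. Give each $l\in J\cup\{j\}$ with $g_l>0$ an independent exponential clock of rate $g_l$. Let $S$ be the set of labels that ring before $j$. Then $\phi(B)=\Pr(S\cap B=\emptyset)$, so (9) becomes
$$\mathbb E_S\,\psi(S)\le0,\qquad\text{where}\quad\psi(S)=\mathbb E_Q\big[(\xi_i-\xi_j)\,\mathbb I[S\cap Y=\emptyset]\big].$$

The probabilities $\pi_n=\Pr(|S|=n)$ are nonincreasing in $n$. To see this, exchange $j$ with its predecessor $l$ in the ringing order. This maps orders with $|S|=n+1$ injectively to orders with $|S|=n$. It multiplies the probability by $(w-g_l)/(w-g_j)\ge1$, where $w$ is the total rate remaining before these two clocks ring.

If $|S|=n<r$, conditioning on $y$ and using $r$-wise independence gives $\psi(S)=\delta\,2^{-n-1}$.

If $|S|=n\ge r$, we use a classical second-moment bound (see [1]). Let
$$V_n=\sum_{s\le t}\binom ns,\qquad f=\sum_{C\subseteq S,\ |C|\le t}\ \prod_{l\in C}(1-2\xi_l).$$
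Given $y\notin S$, we have $\mathbb Ef^2=V_n$, and $f=V_n$ on the event $S\cap Y=\emptyset$. Given $y\in S$, this event is impossible. Its probability is thus at most $1/V_n$, and $\psi(S)\ge-1/V_n$. Consequently,
$$\delta\sum_{n<r}\pi_n2^{-n-1}\le\sum_{n\ge r}\frac{\pi_n}{V_n}.$$
The left side is positive, so $\pi_r>0$. Dividing by $\pi_r$ and using monotonicity gives
$$\delta\,(1-2^{-r})\le\sum_{n\ge r}\frac1{V_n}. \tag{10}$$

For $n\ge2t$, the weights $\binom ns$ increase on $0\le s\le t$, so the weighted mean of $s$ is at least $t/2$. By Jensen's inequality,
$$V_{n+1}=\sum_{s\le t}\binom ns\frac{n+1}{n+1-s}\ge V_n\,\frac{n+1}{n+1-t/2}.$$
Equivalently, $(t/2-1)/V_n\le n/V_n-(n+1)/V_{n+1}$. Telescoping, with $V_{2t+1}=4^t$, yields
$$\sum_{n\ge2t+1}\frac1{V_n}\le\frac{2t+1}{t/2-1}\,4^{-t}\le14\cdot4^{-t}.$$
Also $1/V_{2t}\le2\cdot4^{-t}$. The right side of (10) is therefore at most $16\cdot2^{-r}$ for even $r$ and $28\cdot2^{-r}$ for odd $r$. Since $1-2^{-r}\ge63/64$, we obtain $\delta\le32\cdot2^{-r}$. ∎

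**Theorem 6.** Under $U$, the expectation in (9) equals
$$\frac{\delta}{2^{k-1}-1}\sum_{B\subseteq J}\phi(B)\ge\frac{\delta g_j}2.$$
Its integrand lies in $[-1,1]$, so replacing $U$ by $Q$ changes it by at most $2\eta$. Hence
$$\delta g_j\le4\eta. \tag{11}$$
Since $g_j\ge1/k$, this gives $\delta\le4k\eta$.

For $l\ne i$, counting sets shows that $\mathbb E_U[\xi_i(1-\xi_l)]\ge(1+p_i-p_l)/4$. Using $1/x\ge4(1-x)$ for $x>0$, we get
$$\begin{aligned}1\ge D_i(g)&\ge4\,\mathbb E_Q[\xi_i(1-g(Y))]\\&\ge\sum_{l\ne i}g_l(1+p_i-p_l)-4\eta\\&=1+p_i-g_i-g^\top p-4\eta .\end{aligned}$$
Thus $\delta\le p_i\le2g_j+4\eta$. Multiplying by $\delta\le1$ and using (11) gives $\delta^2\le12\eta$, so $\delta\le4\sqrt\eta$. ∎

### B.3 Lower Bounds in Theorems 5 and 6

Both constructions make the estimate uniform on $A=[m]$, where $3\le m\le k$, although the posterior is not. Define
$$M_{ly}=\sum_{Y\ni l,\,y}Q(Y\mid y)\frac m{|Y\cap A|}\qquad(l\in[k],\ y\in A),$$
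and let $M_A$ be the square block with rows in $A$. We identify vectors supported on $A$ with vectors in $\mathbb R^m$.

**Lemma 3.** *Suppose that $Q(Y\mid1)>0$ whenever $1\in Y\ne[k]$, that $M_A$ is invertible, and that $M_{ly}<1$ for all $l\notin A$. Let $p$ be a posterior with support $A$ such that $M_Ap$ is a constant vector. Then, for each $j\in A$, there are posteriors $p'$ arbitrarily close to $p$ for which the support of $P_{p'}$ is spanning and $j$ is the only top label of $G(p')$.*

*Proof.* For $g\in\Delta_k$ with support $A$, put $M(g)_{ly}=\sum_{Y\ni l,\,y}Q(Y\mid y)/g(Y)$. Then $g^\top M_A(g)=\mathbf 1^\top$, and $M(g)=M$ when $g$ is uniform on $A$. In particular, the constant vector $M_Ap$ equals $\mathbf 1$.

Choose $g$ close to uniform on $A$ with unique top label $j$, and set $p'=M_A(g)^{-1}\mathbf 1$. This vector is close to $p$, hence positive on $A$. Its sum is $g^\top M_A(g)p'=1$.

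The gradient of $L_{p'}$ at $g$ is $M(g)p'$. It equals one on $A$ and, by continuity, is less than one elsewhere. Thus $g$ is a maximizer by Lemma 2(a). The sets $\{1\}$ and $\{1,l\}$ all occur, so the support is spanning and the maximizer is unique. ∎

We first compute $M$ for $Q=U$. Let $\omega=m2^{k-m}/(2^{k-1}-1)$. By symmetry, $M_A=\alpha I+\beta\mathbf 1\mathbf 1^\top$ with $\beta\ge0$. Counting the sets that contain $y$ and omit another given label of $A$ yields
$$\alpha=\omega\sum_{s=0}^{m-2}\binom{m-2}s\frac1{s+1}=\omega\,\frac{2^{m-1}-1}{m-1}\le\frac m{m-1}. \tag{12}$$
For $l\notin A$, a similar count gives
$$M_{ly}=\frac{2^{k-m-1}(2^m-1)-1}{2^{k-1}-1}<1. \tag{13}$$

**Theorem 5.** Let $m=r+3$ and $E=\{3,\dots,m\}$. For $y\notin E$, let $Q(\cdot\mid y)=U(\cdot\mid y)$. For $y\in E$, let
$$Q(Y\mid y)=U(Y\mid y)\Big[1+(\xi_2-\xi_1)(-1)^{|Y\cap E|-1}\Big]\ge0.$$
Fix $y\in E$ and $B\subseteq[k]\setminus\{y\}$ with $|B|\le r$. We claim that the perturbation sums to zero over $Y\supseteq B\cup\{y\}$. The full set may be included in this sum, since $\xi_1=\xi_2$ there. If $B$ omits a label of $E\setminus\{y\}$, toggling that label cancels the terms in pairs. Otherwise $B=E\setminus\{y\}$, and exchanging labels 1 and 2 cancels them. The case $B=\emptyset$ shows that $Q$ is a generation process, and the other cases show that it matches $U$ to order $r$.

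The perturbation changes sign when labels 1 and 2 are exchanged, so it affects only rows 1 and 2 of $M$. Thus (13) still holds, and
$$M_A=\alpha I+\beta\mathbf 1\mathbf 1^\top+\kappa(e_2-e_1)\mathbf 1_E^\top,\qquad\kappa=\omega\sum_{s=0}^r\binom rs\frac{(-1)^s}{s+2}=\frac\omega{(r+1)(r+2)}.$$
This matrix is invertible. Indeed, if $M_Az=0$, summing the rows gives $\mathbf 1^\top z=0$. The rows in $E$ then give $z_l=0$ on $E$, and the first two rows give $z_1=z_2=0$.

Take $p=\frac1m\mathbf 1_A+\frac\delta2(e_1-e_2)$, where
$$\delta=\frac{2\kappa(r+1)}{m\alpha}=\frac2{(r+3)(2^{r+2}-1)}>\frac{2^{-r}}{2r+6}.$$
Then $p$ is positive on $A$ and $M_Ap$ is constant. Lemma 3 with $j=2$ gives $\operatorname{Reg}(Q)\ge\delta$. ∎

**Theorem 6.** Let $\delta=\frac15\min\{k\eta,\sqrt\eta\}\le\frac15$ and $m=\min\{k,\lfloor1/\delta\rfloor\}\ge3$. Define $\theta\in(0,1)$ by
$$\frac\theta{1-\theta}=\frac{2\alpha\delta}{m(1-\delta)}. \tag{14}$$
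Given $y$, let $Q$ output $\{1,y\}$ with probability $\theta$ and follow $U$ otherwise.

By (12), $\theta\le5\delta/(2(m-1))$. If $m=k$, this is at most $k\eta/(2(k-1))\le\eta$. Otherwise $m-1\ge1/\delta-2\ge3/(5\delta)$, and so $\theta\le25\delta^2/6\le\eta$. In both cases $d(Q,U)\le\eta$.

The entries in (13) are multiplied by $1-\theta$, so they remain below one. Moreover,
$$M_A=aI+w\mathbf 1^\top,\qquad a=(1-\theta)\alpha+\frac{\theta m}2,\qquad w=(1-\theta)\beta\mathbf 1+\frac{\theta m}2e_1 .$$
Its determinant is $a^{m-1}(a+\mathbf 1^\top w)>0$.

Take $p=\frac{1+\delta}m\mathbf 1_A-\delta e_1$, which is positive on $A$ because $m\delta\le1$. Equation (14) says that $a\delta=\theta m/2$, so $M_Ap=ap+w$ is constant. Lemma 3 with $j=1$ gives $\operatorname{Reg}(Q)\ge\delta$. ∎
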